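\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\O{\mathcal{O}}
\def\T{\mathsf{T}}
\def\B{\mathsf{B}}
\def\one{\mathbf{1}}
\def\bt{\bm{\theta}}
\def\bv{\bm{\vartheta}}
\def\bp{\bm{\varphi}}
\def\bo{\bm{\omega}}
\def\TT{\mathrm{TT}}
\def\SC{\mathrm{SC}}
\def\tend{\tau_{\mathrm{end}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tp}{top}

\title{Trainability of Tree Tensor Quantum Neural Networks:\\ Optimal Gradient Bounds and the Sharp Training Time\\ for Entangled Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
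Zhang, Hsieh, Liu and Tao proved that the mean squared gradient norm of the $n$-qubit tree tensor quantum neural network lies between $\alpha(1+\log n)/(2n)$ and $2n-1$, where $\alpha$ depends on the input state. Bounds of this kind describe an average at initialization, and they leave open whether training makes progress. We strengthen the theorem in three ways, allowing arbitrary entanglement in the input. First, we replace $2n-1$ by the exact maximum over all inputs. It is $(c_*\log n+\O(1))/n$ with $c_*\approx1.83$, and we also find the exact maximum for the step controlled network. Second, we show that for $\alpha=\Omega(1)$ the typical squared gradient norm is $n^{-2+o(1)}$, far below its mean, with log-normal fluctuations. Third, we prove that the network nevertheless trains. With probability $1-\delta$, gradient flow from a random point below the mean loss stays on a plateau for time $n^{1-o(1)}$, and by time $n^{1+o(1)}$ it has lowered the loss by $\mathrm{poly}(\alpha\delta)$, an amount independent of $n$. Gradient descent with polynomially many measurements achieves a comparable decrease.
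\end{abstract}

\section{Introduction}

Quantum Neural Networks (QNNs) are parameterized quantum circuits that are usually optimized by gradient methods. For deep unstructured circuits the gradient at a random point is exponentially small in the number of qubits, a phenomenon known as the barren plateau \cite{mcclean}. This has motivated the study of architectures with provably larger gradients.

An early result is due to Zhang, Hsieh, Liu and Tao \cite{source}. They considered the tree tensor network (TT-QNN) on $n$ qubits, and the step controlled network (SC-QNN) with $n_c$ CNOT gates acting on the measured qubit. For uniformly random parameters and an input state $\rho$, their main theorem is
\begin{equation}\label{eq:source}
\begin{aligned}
\frac{1+\log n}{2n}\,\alpha(\rho)&\le \E_{\bt}\|\nabla f_{\TT}\|^2\le 2n-1,\\
\frac{1+n_c}{2^{1+n_c}}\,\alpha(\rho)&\le \E_{\bt}\|\nabla f_{\SC}\|^2\le 2n-1,
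\end{aligned}
\end{equation}
where $\alpha(\rho)=\Tr[\rho X_1]^2+\Tr[\rho Z_1]^2\in[0,1]$.

Three questions remain. The two sides of the TT bound differ by a factor of at least about $n^2/\log n$, so could an entangled input produce a much larger gradient? An expectation can be dominated by rare events, so how large is the gradient at a typical point? Most importantly, does the optimizer get anywhere? Nothing in \eqref{eq:source} prevents it from stopping at a local minimum whose loss is within $1/\mathrm{poly}(n)$ of a random guess, and circuits without barren plateaus can have many poor local minima \cite{traps}. We answer these questions as follows.

\begin{theorem}[Informal]
The maxima over all input states are attained at $|0\rangle^{\otimes n}$ and satisfy
\[
\max_\rho\E_{\bt}\|\nabla f_{\TT}\|^2=\frac{c_*\log n+\O(1)}{n},\qquad
\max_\rho\E_{\bt}\|\nabla f_{\SC}\|^2=\Theta\big(n_c(3/4)^{n_c}\big).
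\]
Moreover, fix $\delta\in(0,\frac12]$ and take any input with $\alpha=\alpha(\rho)=\Omega(1)$. With probability at least $1-\delta$ we have $\|\nabla f_{\TT}\|^2=n^{-2+o(1)}$. With the same probability, gradient flow from a random point with $f_{\TT}<\frac12$ first reaches $f_{\TT}\le\frac12-(\alpha\delta)^{C}$ at time $n^{1+o(1)}$, where $C$ is an absolute constant.
\end{theorem}

Our contributions are the following.
\begin{itemize}
\item We determine the best possible input-independent upper bounds in \eqref{eq:source}, exactly and for every size. For the TT-QNN the improvement is a factor $\Theta(n^2/\log n)$. For the SC-QNN it shows that the sufficient condition $n_c=\O(\log n)$ of \cite{source} is also necessary.
\item We strengthen both lower bounds in \eqref{eq:source} to an optimal inequality between distributions, and we find the limit law of the gradient norm of the TT-QNN.
\item We prove a training guarantee for the TT-QNN with matching exponents in the upper and lower bounds on time. All $2n-1$ parameters are trained. We assume no overparameterization, small-angle initialization or Polyak--\L ojasiewicz inequality.
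\end{itemize}
The constant $C$ produced by our proof is very large, and we do not claim that the flow finds a global minimum for entangled inputs. For product inputs we show that it does so in the limit.

Section~\ref{sec:pre} gives the notation and related works. Section~\ref{sec:qnn} states the theorems, Section~\ref{sec:app} applies them to binary classification, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{Preliminary}\label{sec:pre}

\subsection{Notations}

We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $\|\cdot\|$ for the Euclidean or operator norm. The Pauli matrices are $X,Y,Z$, and a subscript indicates a qubit. States may be mixed. The letters $c,C$ denote positive absolute constants that may change between occurrences.

We use Bernstein's inequality \cite{vershynin} in the following form. If $\xi_1,\dots,\xi_N$ are independent copies of a centered variable with $\E e^{|\xi_1|/2}<\infty$, then
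\[
\Prob\Big(\Big|\sum_i\xi_i\Big|\ge x\Big)\le2\exp\big(-c\min\{x^2/N,\,x\}\big),
\]
where $c$ depends only on the law of $\xi_1$. For a uniform angle $U$, the variable $\ln|2\cos U|$ has mean $0$ and variance $\pi^2/12$. Also $\E|\cos U|^{-1/2}\le2$, because $\cos x\ge1-2x/\pi$ on $[0,\pi/2]$.

\subsection{Related Works}

Inverse polynomial variance bounds are known for shallow circuits with local observables \cite{cerezo}, quantum convolutional networks \cite{pesah}, and several tree tensor ans\"atze \cite{zhao,cervero}. The authors of \cite{source} later treated deep structured circuits \cite{deep} and Gaussian initialization \cite{gauss}. The closest general refinement of \eqref{eq:source} is by Letcher, Woerner and Zoufal \cite{letcher}. For a broad class of Clifford and Pauli rotation circuits they reduce variances to averages over Clifford points, and they give two-sided light-cone bounds. These bounds are explicit for product inputs, and involve the Pauli coefficients of the state in general. Other upper bounds appear in \cite{napp,li}. All these results concern second moments at initialization. To our knowledge, they give neither the maximum over entangled inputs nor the typical gradient of the networks considered here.

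Convergence of training has been proved for overparameterized circuits \cite{you1,you2}, in the lazy regime \cite{abedi,girardi}, and under a Polyak--\L ojasiewicz assumption \cite{du}. Benign landscapes of matrix product states are studied in \cite{mps}, while training general circuits is NP-hard \cite{bittel}. Our setting is different: there are only $2n-1$ parameters, and the centered output grows by a factor $n^{1+o(1)}$ during training. Hierarchical circuits are often classically simulable \cite{bermejo}, and we make no claim of quantum advantage.

Several of our tools have precedents. The orthogonal expansion in Lemma~\ref{lem:exp} is standard and underlies \cite{source,letcher}. The quantity $\beta$ of Appendix~\ref{app:tech} is a weighted form of the one studied in \cite{xu}. The two parts of Lemma~\ref{lem:forms} adapt the multiplicativity argument for measurement channels \cite{king} and the uncertainty relation for anticommuting observables \cite{wehner}. Lemma~\ref{lem:dom} parallels Mahler's bound on a polynomial by its extreme coefficients \cite{mahler}. Log-normal gradients \cite{hanin} and long plateaus caused by products of many factors \cite{saxe,shamir} are familiar in classical deep networks.

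\section{Quantum Neural Networks}\label{sec:qnn}

We describe the networks in Section~\ref{sec:model}, bound their gradients in Section~\ref{sec:grad}, and analyze their training in Section~\ref{sec:train}.

\subsection{The Tree Tensor and Step Controlled Structures}\label{sec:model}

It is convenient to define both architectures recursively. A \emph{tree circuit} has one distinguished qubit, its \emph{trunk}, and $k\ge0$ \emph{branches}, which are tree circuits on disjoint sets of other qubits. It runs the branches and applies a rotation $e^{-i\theta Y}$ to the trunk. Then, for $j=1,\dots,k$, it applies a CNOT from the trunk of the $j$-th branch to its own trunk, followed by another rotation of its own trunk. Every rotation has its own parameter, so $n$ qubits carry $2n-1$ parameters. The networks in Figures 1 and 2 of \cite{source} are the following.
\begin{itemize}
\item The TT-QNN $\T_m$, on $n=2^m$ qubits, has branches $\T_0,\dots,\T_{m-1}$. This architecture goes back to \cite{grant}.
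\item The chain $\mathsf C_1$ is $\T_0$, and $\mathsf C_{l+1}$ has the single branch $\mathsf C_l$. For $1\le n_c\le n-1$, the branches of the SC-QNN are $\mathsf C_{n-n_c}$ followed by $n_c-1$ copies of $\T_0$.
\end{itemize}
The trunk of the whole network is qubit $1$. If $V(\bt)$ is the unitary of the circuit, the objective function is
\[
f(\bt)=f(\bt;\rho)=\tfrac12+\tfrac12\Tr\big[Z_1V(\bt)\rho V(\bt)^\dagger\big].
\]
Unless stated otherwise, the parameters are independent and uniform in $[0,2\pi]$. The mean of $f$ is then $\frac12$. We abbreviate $\alpha=\alpha(\rho)$.

\subsection{Optimal Bounds on the Gradient}\label{sec:grad}

Starting from $q_0=d_0=q'_1=d'_1=\frac12$, define
\begin{equation}\label{eq:rec}
\begin{aligned}
q_{j+1}&=\tfrac12q_j(1+q_j), & d_{j+1}&=q_{j+1}+(\tfrac12+q_j)d_j,\\
q'_{l+1}&=\tfrac14(1+q'_l), & d'_{l+1}&=2q'_{l+1}+\tfrac14d'_l .
\end{aligned}
\end{equation}

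\begin{theorem}\label{thm:max}
For the TT-QNN on $n=2^m$ qubits,
\[
\max_\rho\E_{\bt}\|\nabla f_{\TT}\|^2=d_m=\frac{c_*\log n+\O(1)}{n},\qquad c_*=\frac12\prod_{j\ge0}(1+q_j)\approx1.83 .
\]
For the SC-QNN, with $l=n-n_c$,
\[
\max_\rho\E_{\bt}\|\nabla f_{\SC}\|^2=\frac{(4n_c+2)(1+q'_l)+3d'_l}{9}\Big(\frac34\Big)^{n_c}\le\frac23(1+n_c)\Big(\frac34\Big)^{n_c}.
\]
Both maxima range over all $n$-qubit states, and both are attained at $|0\rangle^{\otimes n}$.
\end{theorem}

The proof is in Appendix~\ref{app:max}. It cannot proceed one parameter at a time, because entanglement does increase individual partial derivatives. For $n=2$, a Bell state doubles the variance of the derivative on the second qubit compared with $|00\rangle$. We show that such gains are always paid for by losses on the trunk.

We next pass from expectations to distributions. For $n=2^m\ge2$ and $\delta\in(0,\frac12]$, put
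\begin{equation}\label{eq:L}
L=\exp\Big(C_1\sqrt{m\ln(1/\delta)}+C_1\ln(1/\delta)\Big),
\end{equation}
where $C_1$ is a sufficiently large absolute constant. Thus $L=n^{o(1)}$ whenever $\delta=n^{-o(1)}$.

\begin{theorem}\label{thm:typ}
Let $\rho$ be any input state.
\begin{enumerate}
\item[(a)] Let $k=\log n$ for the TT-QNN and $k=n_c$ for the SC-QNN. For each of the $k+1$ parameters $\theta$ on the first qubit and every $x\ge0$,
\[
\Prob\Big(\Big|\frac{\partial f}{\partial\theta}\Big|\ge x\Big)\ge\Prob\Big(\sqrt\alpha\prod_{j=0}^k|\cos U_j|\ge x\Big),
\]
where the $U_j$ are independent uniform angles. Equality holds if $\rho=\rho_1\otimes I/2^{n-1}$.
\item[(b)] With probability at least $1-\delta$,
\[
\frac{\sqrt\alpha}{nL}\le\|\nabla f_{\TT}\|\le\frac Ln .
\]
For any sequence of inputs with $\ln(1/\alpha)=o(\sqrt{\log n})$, the variable $\ln(n\|\nabla f_{\TT}\|)/\sqrt{\log n}$ converges in distribution to the normal law $N(0,\pi^2/12)$.
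\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:typ}. Taking second moments in (a) recovers both lower bounds of \eqref{eq:source}. Part (b) shows that for $\alpha=\Omega(1)$, the squared gradient norm of the TT-QNN reaches its lower bound in \eqref{eq:source} only with probability $o(1)$.

\subsection{The Training Time}\label{sec:train}

An \emph{$\varepsilon$-flow} is a locally Lipschitz curve $\bt(t)$, $t\ge0$, such that
\[
\|\dot{\bt}(t)+\nabla f(\bt(t))\|\le\varepsilon\quad\text{for almost every }t.
\]
The case $\varepsilon=0$ is gradient flow. Positive $\varepsilon$ allows for finite step sizes and measurement errors.

We start from a uniform point conditioned on $f<\frac12$. When $\alpha>0$ this event has probability exactly $\frac12$. Adding $\pi/2$ to the last parameter changes $f$ into $1-f$, so almost surely exactly one of a uniform point and its shifted copy satisfies the condition.

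\begin{theorem}\label{thm:train}
There is an absolute constant $C_2$ with the following property. Consider the TT-QNN on $n=2^m\ge2$ qubits, any input with $\alpha>0$, and $\delta\in(0,\frac12]$. Put $\mu=(\alpha\delta)^{C_2}$, and let $\bt^0$ be uniform conditioned on $f_{\TT}(\bt^0)<\frac12$. With probability at least $1-\delta$, every $\varepsilon$-flow from $\bt^0$ with $\varepsilon\le\mu n^{-4}$ satisfies
\begin{enumerate}
\item[(a)] $|f_{\TT}(\bt(t))-\frac12|\le L/n$ for all $t\le n/L$;
\item[(b)] $f_{\TT}(\bt(t))\le\frac12-\mu$ for some $t\le nL/\mu$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:train}. We compare the flow with that of the product $\prod_j\cos\varphi_j$ over the trunk angles, which can be solved explicitly. At initialization the large branches barely influence the output, so the corresponding trunk angles follow the explicit solution. The difficulty is that the small branches move in an uncontrolled way. Through entanglement, their motion could make larger and larger branches relevant. We show that making the $K$-th branch relevant requires a deviation of order $K$ from the explicit solution. An energy estimate then shows that this deviation grows too slowly to cause more than a bounded total loss in $\ln|f-\frac12|$.

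For product inputs we can also identify the limit of the flow. The next statement, proved in Appendix~\ref{app:rest}, shows in particular that the margin $\mu$ must depend on $\alpha$.

\begin{proposition}\label{prop:prod}
For any tree circuit and any product input with $\alpha>0$, the minimum of $f$ is $(1-\sqrt\alpha)/2$. Gradient flow converges to a global minimizer from almost every point with $f<\frac12$.
\end{proposition}

\section{Application: Training a Binary Classifier}\label{sec:app}

Let $\rho_1,\dots,\rho_S$ be arbitrary $n$-qubit states with labels $y_i\in\{0,1\}$. Run the TT-QNN once on a uniformly chosen sample, and predict the label $1$ if the outcome of $Z_1$ is $+1$. The probability of an error is
\[
\ell(\bt)=\frac1S\sum_{i=1}^S|f_{\TT}(\bt;\rho_i)-y_i| .
\]
The role of $\alpha$ is played by
\[
\bar\alpha=\Big\|\frac1S\sum_{i=1}^S(-1)^{y_i}\big(\Tr[\rho_iX_1],\Tr[\rho_iZ_1]\big)\Big\|^2 .
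\]

\begin{corollary}\label{cor:gd}
Suppose $\bar\alpha>0$ and $\delta\in(0,\frac12]$, and start from a uniform point conditioned on $\ell<\frac12$. Run gradient descent with a suitable fixed step size, estimating the gradients from measurements by the parameter shift rule. After $\mathrm{poly}(n/(\bar\alpha\delta))$ runs of the circuit, the final iterate satisfies
\[
\ell\le\tfrac12-\tfrac12(\bar\alpha\delta)^{C_2}
\]
with probability at least $1-2\delta$.
\end{corollary}

The proof is in Appendix~\ref{app:rest}. For fixed $\bar\alpha$ and $\delta$, training thus raises the advantage over random guessing from $n^{-1+o(1)}$ to a constant. The corollary concerns the optimizer, and it does not assert that the trained network outperforms the best classifier on the first qubit.

\section{Conclusions}\label{sec:con}

We found the exact maximum of the mean squared gradient norm for tree tensor and step controlled QNNs. For the tree tensor QNN we showed that typical gradients are much smaller than the mean suggests. Even so, gradient flow gains a constant margin at time $n^{1+o(1)}$ for every input with $\alpha=\Omega(1)$. It remains open to find the best dependence of the margin on $\alpha$ and $\delta$, and to treat the squared loss used in the experiments of \cite{source}.

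\appendix

\section{Technical Lemmas}\label{app:tech}

\subsection{The Expansion along the Trunk}

We replace each parameter $\theta$ by the angle $2\theta$, except for the last rotation on each qubit, where we use $2\theta+\pi/2$. The new angles $\bv$ are independent and uniform modulo $2\pi$. Put $O=V^\dagger Z_1V$ and $g(\bv)=\Tr[\rho O]=2f-1$. Then
\[
\nabla_{\bt}f=\nabla_{\bv}g .
\]
For a tree circuit with $k$ branches, write $\bv=(\bp,\bo)$. Here $\bp=(\varphi_0,\dots,\varphi_k)$ lists the trunk angles in time order, and $\bo$ lists the branch angles. Let $O_j$ be the observable $O$ of the $j$-th branch, and set
\[
\Sigma_0=X,\qquad\Sigma_1=Z,\qquad (r_{ab}(\varphi))_{a,b\in\{0,1\}}=\begin{pmatrix}\cos\varphi&\sin\varphi\\-\sin\varphi&\cos\varphi\end{pmatrix}.
\]

\begin{lemma}\label{lem:exp}
For $s=(s_0,\dots,s_k)\in\{0,1\}^{k+1}$, put $s_{k+1}=0$ and $\chi_s(\bp)=\prod_{j=0}^kr_{s_{j+1}s_j}(\varphi_j)$. Then
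\begin{equation}\label{eq:exp}
O=\sum_s\chi_s(\bp)\;\Sigma_{s_0}\otimes O_1^{s_1}\otimes\dots\otimes O_k^{s_k},\qquad \E\,\chi_s\chi_{s'}=2^{-k-1}\delta_{ss'} .
\end{equation}
\end{lemma}

\begin{proof}
We propagate $Z_1$ backwards through the circuit. We have $e^{i\varphi Y/2}\Sigma_ae^{-i\varphi Y/2}=\sum_br_{ab}(\varphi)\Sigma_b$. Because of the shift by $\pi/2$, the last rotation maps $Z$ to $\sum_br_{0b}(\varphi_k)\Sigma_b$. A CNOT fixes $X$ on its target, and multiplies $Z$ on its target by $Z$ on its control. The $j$-th branch turns the latter factor into $O_j$. This gives the expansion. The monomial $\chi_s$ has a sine exactly at the positions where $s_j\ne s_{j+1}$. These positions determine $s$, which gives the orthogonality.
\end{proof}

Taking the trace against $\rho$, we write $g=\sum_sa_s(\bo)\chi_s(\bp)$. In particular $g$ is a linear combination of $\cos\varphi_j$ and $\sin\varphi_j$ for each $j$. Differentiating in $\varphi_j$ is therefore the same as adding $\pi/2$ to $\varphi_j$, and adding $\pi$ changes the sign of $g$. The same holds for $O$. If $g^{[j]}$ denotes the coefficient of $\sin\varphi_j$ in $g$, then
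\begin{equation}\label{eq:sin}
\cos\varphi_j\,\partial_{\varphi_j}g=g^{[j]}-g\sin\varphi_j .
\end{equation}
Let $g_j$ be $g$ with $\varphi_{j+1},\dots,\varphi_k$ set to zero. Thus $|g_j|\le1$ and $g_k=g$.

\begin{lemma}\label{lem:dom}
There are independent uniform angles $U_0,\dots,U_k$, which are functions of $\bv$, such that $|g_j|\ge\sqrt\alpha\prod_{i\le j}|\cos U_i|$ for all $j$.
\end{lemma}

\begin{proof}
We have $g_0=\Tr[\rho X_1]\cos\varphi_0+\Tr[\rho Z_1]\sin\varphi_0=\sqrt\alpha\cos U_0$, where $U_0$ is a shift of $\varphi_0$. For $j\ge1$ we have $g_j=g_{j-1}\cos\varphi_j+b\sin\varphi_j$, where $g_{j-1}$ and $b$ depend only on $\bo,\varphi_0,\dots,\varphi_{j-1}$. Hence $g_j=(g_{j-1}^2+b^2)^{1/2}\cos U_j$, where $U_j-\varphi_j$ is a function of those variables. Conditionally on them, $U_j$ is uniform. The claim follows by induction.
\end{proof}

If $\alpha>0$, it follows that $g\ne0$ almost surely. By symmetry, $\Prob(f<\frac12)=\frac12$.

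\subsection{Second Moments on Entangled States}

A \emph{form} on a register is an operator $F=\int A_x\otimes A_x\,d\pi(x)$ on two copies of the register, where $\pi$ is a finite measure and the $A_x$ are uniformly bounded Hermitian operators. We write
\[
F(\rho)=\Tr[F(\rho\otimes\rho)]=\int\Tr[\rho A_x]^2\,d\pi(x),\qquad\beta(F)=\max_\rho F(\rho).
\]
Nonnegative combinations of forms are forms, and so are tensor products of forms on disjoint registers. We use the identity form $\one=I\otimes I$ and the one-qubit form $\Gamma=\frac12(X\otimes X+Z\otimes Z)$, for which $\beta(\Gamma)=\frac12$.

The function $\beta$ is not multiplicative under tensor products. We therefore write $F\preceq b$ if $\beta(F'\otimes F)\le b\,\beta(F')$ for every form $F'$ on any other register. Bounds of this kind add under sums and multiply under tensor products.

\begin{lemma}\label{lem:forms}
(a) If $O$ is a random Hermitian operator with $O^2=I$, and $M=\E\,O\otimes O$, then $\one+M\preceq1+\beta(M)$.

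(b) If $\beta(F)\le b$, then $\beta(\Gamma\otimes(b\one+F))\le b$. In particular, $\Gamma\preceq1$.
\end{lemma}

\begin{proof}
(a) The projectors $\Pi_\pm=(I\pm O)/2$ satisfy $\one+M=2\,\E\sum_\pm\Pi_\pm\otimes\Pi_\pm$. Measure $O$ on a joint state $\rho$. Let $p_\pm$ be the outcome probabilities and $\rho_\pm$ the conditional states of the other register. Then
\[
(F'\otimes(\one+M))(\rho)=2\,\E\sum_\pm p_\pm^2F'(\rho_\pm)\le\beta(F')\,\E\big[1+(p_+-p_-)^2\big]\le\beta(F')(1+\beta(M)).
\]

(b) Fix a joint state and denote expectations in it by $\langle\cdot\rangle$. Put $u=\langle X\otimes I\rangle$, $a_x=\langle Z\otimes A_x\rangle$, $a^2=\int a_x^2\,d\pi$ and $\Lambda=\int a_xA_x\,d\pi$. By Cauchy--Schwarz, $\Tr[\sigma\Lambda]^2\le a^2b$ for every state $\sigma$, so $\|\Lambda\|^2\le a^2b$. The two terms of $H=bu\,X\otimes I+Z\otimes\Lambda$ anticommute. Therefore
\[
(bu^2+a^2)^2=\langle H\rangle^2\le\langle H^2\rangle\le b^2u^2+ba^2,
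\]
which gives $bu^2+a^2\le b$. Averaging this with the same inequality for $X$ and $Z$ exchanged proves the first claim. Taking $b=\beta(F)$ and dropping the nonnegative term $b\,\Gamma\otimes\one$ proves the second.
\end{proof}

\section{The Proof of Theorem~\ref{thm:max}}\label{app:max}

For a tree circuit $\T$ with observable $O$, define the forms
\[
M_\T=\E\,O\otimes O,\qquad J_\T=\sum_v\E\,\partial_vO\otimes\partial_vO,
\]
where $v$ runs over all angles. Then $J_\T(\rho)=\E\|\nabla f\|^2$. Let $\B$ run over the $k$ branches of $\T$. A trunk derivative preserves the law of $O$, and a derivative in the $j$-th branch removes the terms with $s_j=0$. So Lemma~\ref{lem:exp} gives
\begin{align}
M_\T&=2^{-k}\,\Gamma\otimes\bigotimes_\B(\one+M_\B),\label{eq:M}\\
J_\T&=(k+1)M_\T+2^{-k}\sum_\B\Gamma\otimes J_\B\otimes\bigotimes_{\B'\ne\B}(\one+M_{\B'}).\label{eq:J}
\end{align}
Let $q_\T$ and $d_\T$ be the values of $M_\T$ and $J_\T$ at the all-zero state. They satisfy
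\begin{equation}\label{eq:qd}
q_\T=2^{-k-1}\prod_\B(1+q_\B)\le\frac12,\qquad d_\T=q_\T\Big(k+1+\sum_\B\frac{d_\B}{1+q_\B}\Big).
\end{equation}
Finally, put $\lambda_\T=d_\T/(1-q_\T)$.

\begin{proof}[Proof of Theorem~\ref{thm:max}]
By Lemma~\ref{lem:step} below and induction, $\beta(J_\T)=d_\T$ provided that
\begin{equation}\label{eq:budget}
\sum_\B\lambda_\B\le k+1
\end{equation}
holds for $\T$ and, recursively, for all its branches.

\emph{The TT part.} For $\T_j$, the relations \eqref{eq:qd} reduce to the recursion \eqref{eq:rec} for $(q_j,d_j)$. The first values are
\[
\begin{array}{c|cccc}
j&0&1&2&3\\\hline
q_j&1/2&3/8&33/128&5313/32768\\
d_j&1/2&7/8&131/128&30727/32768\\
\lambda_{\T_j}&1&1.4&<1.38&<1.12
\end{array}
\]
Next, $q_4<0.095$ and $d_4<0.72$. The sequence $q_j$ decreases, so $d_{j+1}\le q_{j+1}+0.6\,d_j$ for $j\ge4$. Hence $d_j<0.72$ and $\lambda_{\T_j}<1$ for all $j\ge4$. It follows that $\sum_{j<m}\lambda_{\T_j}\le m+0.9$ for every $m$, which proves \eqref{eq:budget}.

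For the asymptotics, note that $q_{j+1}\le\frac34q_j$. Thus $nq_m=\frac12\prod_{j<m}(1+q_j)=c_*-\O((3/4)^m)$, and $\sum_jd_j<\infty$. By \eqref{eq:qd}, $d_m=q_m(m+\O(1))=(c_*m+\O(1))/n$.

\emph{The SC part.} For $\mathsf C_l$, the relations \eqref{eq:qd} reduce to the recursion for $(q'_l,d'_l)$. We have $q'_l\le\frac38$ for $l\ge2$, so $d'_l\le1$ for all $l$ by induction. Hence $\lambda_{\mathsf C_l}\le2$, and \eqref{eq:budget} holds for every chain. For the SC-QNN itself, the left side of \eqref{eq:budget} is at most $2+(n_c-1)=n_c+1$. Finally, \eqref{eq:qd} gives
\[
d_\T=\frac{1+q'_l}{3}\Big(\frac34\Big)^{n_c}\Big(n_c+1+\frac{n_c-1}{3}+\frac{d'_l}{1+q'_l}\Big),
\]
which is the stated value. The stated inequality uses $q'_l\le\frac12$ and $d'_l\le1$.
\end{proof}

\begin{lemma}\label{lem:step}
Every tree circuit satisfies $\beta(M_\T)=q_\T$ and $\one+M_\T\preceq1+q_\T$. If \eqref{eq:budget} holds and $\beta(J_\B)=d_\B$ for all branches, then $\beta(J_\T)=d_\T$.
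\end{lemma}

\begin{proof}
The first statement follows by induction from \eqref{eq:M}, Lemma~\ref{lem:forms}(a) and $\beta(\Gamma)=\frac12$. For the second, put $F_\B=\lambda_\B M_\B+J_\B$ and rewrite \eqref{eq:J} as
\[
J_\T=\Big(k+1-\sum_\B\lambda_\B\Big)M_\T+2^{-k}\sum_\B\Gamma\otimes(\lambda_\B\one+F_\B)\otimes\bigotimes_{\B'\ne\B}(\one+M_{\B'}).
\]
The first coefficient is nonnegative, so the first term is maximized at the all-zero state. We have $\beta(F_\B)\le\lambda_\B q_\B+d_\B=\lambda_\B$, and $F_\B$ takes the value $\lambda_\B$ at the all-zero state. By Lemma~\ref{lem:forms}(b) and the first statement, the summand indexed by $\B$ is at most $\lambda_\B\prod_{\B'\ne\B}(1+q_{\B'})$ on every state. It equals this bound at the all-zero state. All terms are therefore maximized by the same state.
\end{proof}

\section{The Proof of Theorem~\ref{thm:typ}}\label{app:typ}

We first fix notation for the TT-QNN, for which $k=m$. Let $\bv^0=(\bp^0,\bo^0)$ be uniform, and put
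\[
\kappa_j=\frac1{|\cos\varphi_j^0|},\qquad P=\prod_{j=0}^m|\cos\varphi_j^0| .
\]
Let $\tp(s)=\max\{j:s_j=1\}$, with $\tp(0)=0$. For a small absolute constant $\eta>0$, chosen in Lemma~\ref{lem:W}, define
\begin{equation}\label{eq:W}
N_s^2=\sum_\nu\eta^{|\nu|}\big(\partial^\nu a_s(\bo^0)\big)^2,\qquad
W=\sum_se^{\tp(s)/10}N_s\prod_{j:\,s_j\ne s_{j+1}}\kappa_j .
\end{equation}
Here $\nu$ assigns a derivative order in $\{0,1,2\}$ to each branch angle, and $|\nu|$ is the number of its nonzero entries.

\begin{proof}[Proof of Theorem~\ref{thm:typ}]
(a) Each trunk derivative has the same law as $g$, so Lemma~\ref{lem:dom} gives the inequality. The operators $O_j$ are traceless. Hence for $\rho=\rho_1\otimes I/2^{n-1}$, the expansion \eqref{eq:exp} gives $g=g_0\prod_{j\ge1}\cos\varphi_j$, and equality holds.

(b) The lower bound follows from (a) and Bernstein's inequality. For the upper bound, put $P_s=P\prod_{j:s_j\ne s_{j+1}}\kappa_j$. At $\bv^0$ we have $|a_s|\le N_s$, $\|\nabla a_s\|\le\eta^{-1/2}N_s$, $|\chi_s|\le P_s$ and $|\partial_{\varphi_j}\chi_s|\le\kappa_jP_s$. Therefore
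\begin{equation}\label{eq:gradup}
\|\nabla f_{\TT}\|\le WP\Big(\eta^{-1/2}+\sum_j\kappa_j\Big),
\end{equation}
and Lemma~\ref{lem:W} below gives the upper bound.

By the same lemma, the logarithm of the right side of \eqref{eq:gradup} is $\ln P+o(\sqrt m)$ in probability. Part (a) bounds $\ln\|\nabla f_{\TT}\|$ from below, in distribution, by $\ln P+\frac12\ln\alpha$. By the central limit theorem, $\ln(nP)/\sqrt m$ converges to $N(0,\pi^2/12)$. The two bounds have this same limit, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:W}
There is an absolute constant $\eta>0$ such that $\E W^{1/2}\le C$ for all $m$ and all inputs. Also $\E(\sum_j\kappa_j)^{1/2}\le2(m+1)$. Consequently, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:L0}
\max\Big\{W,\ \sum_j\kappa_j,\ nP,\ \frac1{nP}\Big\}\le L_0,
\end{equation}
where $L_0$ has the form \eqref{eq:L} with a suitable absolute constant.
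\end{lemma}

Throughout the paper, $L$ is a sufficiently large fixed power of $L_0$.

\begin{proof}
Let $O$ be the observable of $\T_j$. Put $M_j=M_{\T_j}$ and $H_j=\sum_{\nu\ne0}\eta^{|\nu|}\E\,\partial^\nu O\otimes\partial^\nu O$, where $\nu$ now covers all angles of $\T_j$. Each trunk angle contributes a factor $1+2\eta$, so as in \eqref{eq:M},
\[
M_j+H_j=(1+2\eta)^{j+1}2^{-j}\,\Gamma\otimes\bigotimes_{i<j}\big((\one+M_i)+H_i\big).
\]
Subtracting \eqref{eq:M} expresses $H_j$ as a nonnegative combination of tensor products of the forms $\Gamma$, $\one+M_i$ and $H_i$. We know that $\Gamma\preceq1$ and $\one+M_i\preceq1+q_i$. Hence $M_j\preceq2q_j$, and by induction
\[
H_j\preceq h_j:=(1+2\eta)^{j+1}2^{-j}\prod_{i<j}(1+q_i+h_i)-2q_j .
\]
Thus $M_j+H_j\preceq b_j:=2q_j+h_j$, and $b_{j+1}\le\frac12(1+2\eta)b_j(1+b_j)$.

At $\eta=0$ all $h_j$ vanish, so $b_4=2q_4<0.19$. By continuity we can fix $\eta\in(0,0.01]$ with $b_4\le0.2$. Then $b_{j+1}\le\frac23b_j$ for all $j\ge4$, and so $b_j\le C(2/3)^j$.

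The number $\E N_s^2$ is a value of the tensor product of the form $\Sigma_{s_0}\otimes\Sigma_{s_0}$ with the forms $M_{j-1}+H_{j-1}$, over those $j\ge1$ with $s_j=1$. Therefore
\[
\E N_s^2\le\prod_{j\ge1:\,s_j=1}b_{j-1}.
\]
The $\kappa_j$ are independent of each other and of $N_s$, and $\E\kappa_j^{1/2}\le2$. At most $2\sum_js_j$ of them occur in the term of $W$ indexed by $s$. Subadditivity of the square root and Jensen's inequality give
\[
\E W^{1/2}\le5\prod_{j\ge1}\big(1+4e^{j/20}b_{j-1}^{1/4}\big).
\]
This product converges, since $e^{1/20}(2/3)^{1/4}<1$. Subadditivity also gives the bound for $\sum_j\kappa_j$. Finally, \eqref{eq:L0} follows from Markov's inequality for $W$ and $\sum_j\kappa_j$, and from Bernstein's inequality for $\ln(2nP)=\sum_j\ln|2\cos\varphi^0_j|$.
\end{proof}

\section{The Proof of Theorem~\ref{thm:train}}\label{app:train}

We keep the notation of Appendix~\ref{app:typ}. We estimate probabilities under the uniform law. Conditioning on $f<\frac12$ at most doubles the probability of a bad event. We use two good events, namely \eqref{eq:L0} and the event of Section~\ref{app:event}. Each fails with probability at most $\delta/4$.

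\subsection{A Bound That Holds at All Parameter Values}

For $0\le j\le m$, define
\[
R_j(\bp,\bo)=\sum_{s:\,\tp(s)\ge j}|a_s(\bo)|\prod_{i:\,s_i=s_{i+1}}|\cos\varphi_i| .
\]
A term of $g$ contains $\sin\varphi_j$ only if $\tp(s)\ge j$. For $j\ge1$, the terms with $\tp(s)<j$ sum to $g_{j-1}\prod_{i\ge j}\cos\varphi_i$. Hence
\begin{equation}\label{eq:R}
|g|\le R_0,\qquad|g^{[j]}|\le R_j,\qquad\Big|g-g_{j-1}\prod_{i\ge j}\cos\varphi_i\Big|\le R_j\quad(j\ge1).
\end{equation}

\begin{lemma}\label{lem:env}
Suppose that $|\cos\psi_i|\ge1/\kappa_i$ for $0\le i\le m$. Then for all real vectors $\bm x,\bm\Delta$ and all $j$,
\[
R_j(\bm\psi+\bm x,\bo^0+\bm\Delta)\le We^{-j/10}e^{\|\bm\Delta\|^2/(2\eta)}\prod_{i=0}^m|\cos\psi_i|\,(1+\kappa_i|x_i|).
\]
\end{lemma}

\begin{proof}
In each branch angle $\omega_v$, the function $a_s$ is a linear combination of $1$, $\cos\omega_v$ and $\sin\omega_v$. Therefore
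\[
a_s(\bo^0+\bm\Delta)=\Big[\prod_v\big(1+\sin\Delta_v\,\partial_v+(1-\cos\Delta_v)\,\partial_v^2\big)a_s\Big](\bo^0).
\]
Since $\sin^2\Delta_v+(1-\cos\Delta_v)^2\le\Delta_v^2$, Cauchy--Schwarz gives
\[
a_s(\bo^0+\bm\Delta)^2\le N_s^2\prod_v(1+\Delta_v^2/\eta)\le N_s^2e^{\|\bm\Delta\|^2/\eta}.
\]
If $s_i=s_{i+1}$, use $|\cos(\psi_i+x_i)|\le|\cos\psi_i|(1+\kappa_i|x_i|)$. Otherwise use $1\le\kappa_i|\cos\psi_i|$. Summing over $s$ with $\tp(s)\ge j$ and comparing with \eqref{eq:W} proves the lemma.
\end{proof}

\subsection{The Plateau: Part (a)}

Put $r=1/\sum_j\kappa_j\le1$. On the ball $\|\bv-\bv^0\|\le r$, Lemma~\ref{lem:env} with $\bm\psi=\bp^0$ gives $|g|\le g_{\max}:=e^{1+1/(2\eta)}WP$. Along an $\varepsilon$-flow we have $\dot f\le-\frac12\|\dot{\bt}\|^2+\frac12\varepsilon^2$. If the flow first reaches the boundary of the ball at time $t$, then $\bt$ has moved by $r/2$. Hence
\[
\frac{r^2}4\le t\int_0^t\|\dot{\bt}\|^2\le t\,(2g_{\max}+\varepsilon^2t),
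\qquad\text{so}\qquad
t\ge\min\Big\{\frac{r^2}{16g_{\max}},\frac r{3\varepsilon}\Big\}.
\]
On the event \eqref{eq:L0} we have $g_{\max}\le CL_0^2/n$ and $r\ge1/L_0$. Since $\varepsilon\le1/n$, part (a) follows. \qed

\subsection{The Reference Trajectory and the Good Event}\label{app:event}

Define continuous functions $\bar\varphi_j(\tau)$, $\tau\ge0$, by $\bar\varphi_j(0)=\varphi_j^0$ and $\sin\bar\varphi_j(\tau)=e^{-\tau}\sin\varphi_j^0$. A prime denotes $d/d\tau$. Then $|\cos\bar\varphi_j|\ge1/\kappa_j$. The velocity $p_j=\bar\varphi_j'=-\tan\bar\varphi_j$ has nonincreasing absolute value, and $|p_j|\le\kappa_je^{-\tau}$. Put
\[
\bar{\bv}=(\bar{\bp},\bo^0),\qquad\zeta_j=-\ln|\cos\bar\varphi_j|,\qquad S_K=\sum_{j<K}\zeta_j,\qquad\bar P=\prod_j|\cos\bar\varphi_j| .
\]
Trunk indices are always restricted to $0\le j\le m$, even when $K>m$. We have
\begin{equation}\label{eq:S}
S_K'=-\sum_{j<K}p_j^2,\qquad S_K(\tau)\le e^{-2\tau}S_K(0).
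\end{equation}
The inequality holds because $x\mapsto-\ln(1-x)$ is convex and vanishes at $0$. The identity shows that $S_K$ is convex and nonincreasing.

We now fix absolute constants in the following order.
\begin{itemize}
\item Let $\gamma=1/100$, and choose $\xi\in(0,1)$ with $\E\ln(1+\xi\kappa_0)\le\gamma/2$.
\item Put $A=(1+\eta^{-1}+\xi^{-2})/\gamma$.
\item Choose $0<h\le1/(13A)$ with $\E[\zeta_0(0)-\zeta_0(h)]\le1/(12A)$.
\end{itemize}
Both choices are possible by dominated convergence. Finally, put
\[
K_0=\Big\lceil C_0\ln\frac1{\alpha\delta}\Big\rceil,\qquad K_i=100^iK_0,
\]
with $C_0$ a large absolute constant. Since $\alpha\delta\le\frac12$, we may assume that $K_0$ exceeds any given absolute constant. In particular $K_0\ge4A$.

We claim that the following statements hold together with probability at least $1-Ce^{-cK_0}\ge1-\delta/4$.
\begin{enumerate}
\item[(G1)] $W\le e^{\gamma K_0}$, and $\kappa_j\le e^{\gamma j}$ for all $j\ge K_0$.
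\item[(G2)] For every $K\in\{K_0,K_1,\dots\}$,
\[
\sum_{j<K}\ln(1+\xi\kappa_j)\le\gamma K,\qquad S_K(0)\le K,\qquad S_K(0)-S_K(h)\le\frac K{6A}.
\]
\item[(G3)] $|g(\bv^0)|\ge e^{-K_0/A}P$.
\end{enumerate}
For (G1), apply Markov's inequality to $W^{1/2}$ and $\kappa_j^{1/2}$, and take a union bound. Each sum in (G2) has at most $K$ independent, identically distributed terms. Their means are at most $\gamma/2$, $\ln2$ and $1/(12A)$, respectively. So Bernstein's inequality and a union bound over $K$ give (G2).

For (G3), let $k=\min\{K_0,m\}$ and take the angles $U_j$ of Lemma~\ref{lem:dom}. Except with probability $4e^{-cK_0}$, both $\sum_{j\le k}\ln|2\cos U_j|$ and $\sum_{j\le k}\ln|2\cos\varphi_j^0|$ have absolute value at most $K_0/(4A)$. In that case
\[
|g_k|\prod_{j>k}|\cos\varphi_j^0|\ge\sqrt\alpha\,e^{-K_0/(2A)}P\ge2e^{-K_0/A}P,
\]
because $C_0$ is large. This is (G3) if $k=m$. If $k<m$, then Lemma~\ref{lem:env} and (G1) give $R_{k+1}(\bv^0)\le e^{-9\gamma K_0}P\le e^{-K_0/A}P$, and (G3) follows from \eqref{eq:R}.

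\subsection{The Escape: Part (b)}

We assume (G1)--(G3) and \eqref{eq:L0}. The rest of the argument is deterministic.

\paragraph{Step 1: a change of time.}
Put $G=-g$, so that $G(0)>0$. The arithmetic-geometric mean inequality gives $L_0\le n\delta^{-C}$. By (G3),
\[
G(0)\ge\frac{e^{-K_0}}{nL_0}\ge(\alpha\delta)^Cn^{-2}.
\]
So $\varepsilon\le G(0)/(2n^2)$ if $C_2$ is large. Define $\tau$ by $d\tau=2G\,dt$, and put $\tend=\ln(m+1)$. As long as $G\ge G(0)/2$, the flow satisfies
\begin{equation}\label{eq:flow}
\bv'=\nabla\ln G+\bm w,\qquad\|\bm w\|\le n^{-2},
\end{equation}
almost everywhere. Hence $(\ln G)'\ge-\|\bm w\|^2/4$. Since $\tend n^{-4}/4<\ln2$, the bound $G\ge G(0)/2$ persists until $\tend$. The value $\tend$ is therefore reached at an original time
\[
t\le\frac{\tend}{G(0)}\le\ln(m+1)\,e^{K_0}nL_0\le\frac{nL}\mu .
\]
It remains to show that $G(\tend)\ge e^{-CK_0}$.

We measure the deviation from the reference trajectory by
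\[
D=\ln(\bar P/G),\qquad Q=\|\bv-\bar{\bv}\|^2 .
\]
We also write $x_j=\varphi_j-\bar\varphi_j$, $\bm p=\bar{\bv}'$ and $\bm v=\bv'-\bm p$. The branch components of $\bm p$ are zero. Initially $D(0)\le K_0/A$ and $Q(0)=0$. Put $\tau_0=0$. For $i\ge1$, let $\tau_i$ be the first time in $[0,\tend]$ at which $\max\{D,Q\}=K_i/A$, and let $\tau_i=\tend$ if there is no such time. In Steps 2--4 we fix $i\ge1$ and write $K=K_i$.

\paragraph{Step 2: the trunk angles with $j\ge K$ follow the reference.}
We claim that on $[0,\tau_i]$, for all $j\ge K$,
\begin{equation}\label{eq:tame}
R_j\le e^{-6\gamma j}G,\qquad|x_j|\le4e^{-5\gamma j},\qquad|v_j|\le19e^{-3\gamma j}\ \text{ a.e.}
\end{equation}
Suppose that the weaker bounds $|x_j|\le e^{-3\gamma j}$, $j\ge K$, hold on an initial subinterval. There, (G1) gives $\sum_{j\ge K}\kappa_j|x_j|\le1$. For $j<K$ we use
\[
1+\kappa_j|x_j|\le(1+\xi\kappa_j)\max\{1,|x_j|/\xi\}\le(1+\xi\kappa_j)e^{x_j^2/\xi^2}.
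\]
Apply Lemma~\ref{lem:env} with $\bm\psi=\bar{\bp}$, together with (G1), (G2) and $D,Q\le K/A$. For $j\ge K$ we obtain
\[
\frac{R_j}G\le We^{-10\gamma j}\exp\Big(D+\frac Q{2\eta}+\frac Q{\xi^2}+\gamma K+1\Big)\le e^{-10\gamma j+4\gamma K}\le e^{-6\gamma j}.
\]
By \eqref{eq:sin} and \eqref{eq:flow},
\begin{equation}\label{eq:sinode}
(\sin\varphi_j)'=-\sin\varphi_j+g^{[j]}/g+w_j\cos\varphi_j,
\end{equation}
whereas $(\sin\bar\varphi_j)'=-\sin\bar\varphi_j$. Each of the last two terms of \eqref{eq:sinode} is at most $e^{-6\gamma j}$ in absolute value, by \eqref{eq:R} and because $n^{-2}=4^{-m}\le e^{-6\gamma j}$. Integrating gives $|\sin\varphi_j-\sin\bar\varphi_j|\le2e^{-6\gamma j}$.

Between $\bar\varphi_j$ and $\varphi_j$, the absolute value of the cosine is at least $e^{-\gamma j}-e^{-3\gamma j}\ge\frac12e^{-\gamma j}$. The mean value theorem gives $|x_j|\le4e^{-5\gamma j}$. This strictly improves the assumed bounds, so by continuity they hold on all of $[0,\tau_i]$. Dividing \eqref{eq:sinode} by $\cos\varphi_j$ now gives
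\[
|v_j|\le|\tan\varphi_j-\tan\bar\varphi_j|+2e^{-5\gamma j}+e^{-6\gamma j}\le19e^{-3\gamma j},
\]
and \eqref{eq:tame} is proved.

We also obtain
\begin{equation}\label{eq:Dlow}
D\ge-S_K-2\quad\text{on }[0,\tau_i].
\end{equation}
For $K>m$ this follows from $G\le1$. For $K\le m$, we combine \eqref{eq:R} with $R_K\le G/2$ and $|g_{K-1}|\le1$. This gives $G\le2\prod_{j\ge K}|\cos\varphi_j|\le2e\prod_{j\ge K}|\cos\bar\varphi_j|$, which implies \eqref{eq:Dlow}.

\paragraph{Step 3: the energy estimate.}
We have $(\ln\bar P)'=\|\bm p\|^2$ and $(\ln G)'=(\bm p+\bm v-\bm w)\cdot(\bm p+\bm v)$. Hence
\[
D'=-\|\bm v\|^2+\sum_jp_j(w_j-2v_j)+\bm w\cdot\bm v .
\]
For $j<K$, the summand is at most $5p_j^2+\frac14v_j^2+\frac14w_j^2$. For $j\ge K$, it is at most $39e^{-2\gamma j}e^{-\tau}$ by \eqref{eq:tame} and (G1), and these bounds sum to at most $e^{-\tau}$. Moreover $\bm w\cdot\bm v\le\frac14\|\bm v\|^2+\|\bm w\|^2$, and $\frac54\|\bm w\|^2\le1/n\le e^{-\tau}$. By \eqref{eq:S},
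\[
D'+\tfrac12\|\bm v\|^2\le-5S_K'+2e^{-\tau}\quad\text{a.e. on }[0,\tau_i].
\]
Put $E_i=\int_{\tau_{i-1}}^{\tau_i}\|\bm v\|^2d\tau$ and $\sigma_i=S_K(\tau_{i-1})-S_K(\tau_i)$. Integration gives
\begin{equation}\label{eq:energy}
D(\tau_i)+\tfrac12E_i\le D(\tau_{i-1})+5\sigma_i+2(e^{-\tau_{i-1}}-e^{-\tau_i}).
\end{equation}
By \eqref{eq:S} and (G2), we also have
\begin{equation}\label{eq:sigma}
\sigma_i\le S_K(\tau_{i-1})\le Ke^{-2\tau_{i-1}}.
\end{equation}

\paragraph{Step 4: the deviation grows slowly.}
Define $\tau_*$ by $e^{2\tau_*}=250A$. We claim that if $\tau_i<\tend$, then
\begin{equation}\label{eq:gap}
\tau_i-\tau_{i-1}\ge h,\qquad\text{and}\qquad\tau_i-\tau_{i-1}\ge10\ \text{ if }\ \tau_{i-1}\ge\tau_* .
\end{equation}
At time $\tau_{i-1}$ both $D$ and $Q$ are at most $K/(100A)$, and $K/(100A)\ge4$. At time $\tau_i$ one of them equals $K/A$.

Suppose that $D(\tau_i)=K/A$. Then \eqref{eq:energy} gives $5\sigma_i\ge0.98K/A$, so $\sigma_i>K/(6A)$. By convexity and (G2), $S_K$ drops by at most $K/(6A)$ on any interval of length $h$. Hence $\tau_i-\tau_{i-1}>h$. Also, \eqref{eq:sigma} forces $\tau_{i-1}<\tau_*$. So \eqref{eq:gap} holds in this case.

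Suppose instead that $Q(\tau_i)=K/A$. Combining \eqref{eq:energy}, \eqref{eq:Dlow} and \eqref{eq:sigma}, we find
\[
\tfrac12E_i\le\frac K{100A}+4+5\sigma_i+S_K(\tau_i)\le\frac K{50A}+5Ke^{-2\tau_{i-1}}.
\]
On $[\tau_{i-1},\tau_i]$, the distance $\sqrt Q$ increases by at least $0.9\sqrt{K/A}$. Cauchy--Schwarz gives $0.81K/A\le(\tau_i-\tau_{i-1})E_i$. Therefore
\[
\tau_i-\tau_{i-1}\ge\frac{0.81}{0.04+10Ae^{-2\tau_{i-1}}}.
\]
The right side is always at least $1/(13A)\ge h$, and it exceeds $10$ when $\tau_{i-1}\ge\tau_*$. This proves \eqref{eq:gap}.

\paragraph{Step 5: summation.}
Let $i_*=\lceil\tau_*/h\rceil$, which is an absolute constant. By \eqref{eq:gap}, every $i\ge0$ with $\tau_i<\tend$ satisfies $\tau_i\ge10(i-i_*)$. In particular there are finitely many such $i$. Sum \eqref{eq:energy} over all $i\ge1$ with $\tau_{i-1}<\tend$, and use \eqref{eq:sigma}. This yields
\[
D(\tend)\le\frac{K_0}A+2+5K_0\sum_{i\ge1}100^ie^{-20(i-1-i_*)}\le CK_0 .
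\]
Now let $K$ be the least $K_i$ with $K_i\ge m+1$, so that $K\le\max\{K_0,100(m+1)\}$. By \eqref{eq:S} and (G2),
\[
-\ln\bar P(\tend)=S_K(\tend)\le\frac K{(m+1)^2}\le K_0+100 .
\]
Hence $G(\tend)=e^{-D(\tend)}\bar P(\tend)\ge e^{-CK_0}\ge2\mu$ if $C_2$ is large. Since $f=\frac12-\frac12G$, part (b) follows. \qed

\section{The Proofs of Proposition~\ref{prop:prod} and Corollary~\ref{cor:gd}}\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:prod}]
Fix the branch angles and put $z_j=\Tr[\rho O_j]\in[-1,1]$. For a product input, \eqref{eq:exp} says that $g$ is the first coordinate of the vector
\[
r(\varphi_k)\,\mathrm{diag}(1,z_k)\,r(\varphi_{k-1})\cdots\mathrm{diag}(1,z_1)\,r(\varphi_0)\begin{pmatrix}\Tr[\rho X_1]\\\Tr[\rho Z_1]\end{pmatrix}.
\]
So $g\ge-\sqrt\alpha$, with equality for $\varphi_1=\dots=\varphi_k=0$ and a suitable $\varphi_0$.

Near a point with $g\ne0$, let $\psi_j$ be the polar angle of the vector obtained just after applying $r(\varphi_j)$. Since $\psi_j+\varphi_j$ depends only on $\varphi_0,\dots,\varphi_{j-1}$, the $\psi_j$ are local coordinates for the trunk. In these coordinates
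\[
g=\sqrt\alpha\,\cos\psi_k\prod_{j=1}^k\big(\cos^2\psi_{j-1}+z_j^2\sin^2\psi_{j-1}\big)^{1/2}.
\]
At a critical point with $g<0$, every factor is stationary. Thus $\cos\psi_k=-1$. Each factor of the product either equals $1$, or has $\cos\psi_{j-1}=0$ and $0<z_j^2<1$. In the latter case its second derivative is positive. So every critical point with $-\sqrt\alpha<g<0$ has a negative Hessian eigenvalue.

We now use two known facts. A gradient flow trajectory of a real analytic function on a torus converges to a critical point \cite{loj}. For a smooth diffeomorphism, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than $1$ form a null set \cite{lee}. Applying the second fact to the time-one map of the flow completes the proof, since $g$ stays negative along the flow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gd}]
By \eqref{eq:exp}, $O$ anticommutes with $Y_1$, so $f(\bt;Y_1\rho Y_1)=1-f(\bt;\rho)$. Hence $\ell(\bt)=f_{\TT}(\bt;\bar\rho)$ for the state
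\[
\bar\rho=\frac1S\sum_iY_1^{y_i}\rho_iY_1^{y_i},
\]
which satisfies $\alpha(\bar\rho)=\bar\alpha$. We apply Theorem~\ref{thm:train} to $\bar\rho$. Put
\[
t_*=\frac{nL}\mu,\qquad\varepsilon=\min\Big\{\frac\mu{n^4},\sqrt{\frac\mu{t_*+1}}\Big\},\qquad\Delta t=\frac\varepsilon{12n^{3/2}},
\]
and run $N=\lceil t_*/\Delta t\rceil$ steps of size $\Delta t$.

The parameter shift rule reads $\partial_vf(\bt)=f(\bt+\frac\pi4\bm e_v)-f(\bt-\frac\pi4\bm e_v)$. We estimate each value of $f$ from $\O(n\varepsilon^{-2}\ln(nN/\delta))$ runs on independently chosen samples. By Hoeffding's inequality, all $N$ gradient estimates have Euclidean error at most $\varepsilon/2$ with probability at least $1-\delta$. The estimates have norm at most $\sqrt{2n}$. Applying the shift rule twice bounds each Hessian entry by $2$, so the Hessian has norm at most $4n$.

The linear interpolation of the iterates therefore satisfies the flow equation up to an error of $\varepsilon/2+4n\sqrt{2n}\,\Delta t\le\varepsilon$. Continued by gradient flow after the last step, it is an $\varepsilon$-flow. With probability at least $1-2\delta$, it reaches $\ell\le\frac12-\mu$ by time $t_*$. Along an $\varepsilon$-flow we have $\dot\ell\le\varepsilon^2/4$, so the loss rises by at most $\mu/4$ before the last step. Finally $L\le n\delta^{-C}$, so the total number of runs is polynomial in $n/(\bar\alpha\delta)$.
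\end{proof}

\end{document}
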